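\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Averaging through resonances with fractional noise]{Averaging through resonances for steep nearly integrable systems driven by long range dependent fractional Brownian motion}
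\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an integrable Hamiltonian system with any number of degrees of freedom, in action-angle variables, under a smooth compactly supported perturbation. The perturbation consists of a Hamiltonian term of size $\eps$, a Hamiltonian noise of size $\eps$ driven by fractional Brownian motion with Hurst parameter $H\in(\frac12,1)$, and a drift of size $\eps^2$. We assume a steepness condition and a non-degeneracy condition, both of which hold for Hamiltonians with definite Hessian and for almost every smooth Hamiltonian. For initial values that have a density and are independent of the noise, we prove that on the time scale $\eps^{-2}$ the actions converge to a continuous Markov process. Its diffusion matrix is an explicit series with small divisors $|k\cdot\omega|^{1-2H}$. This matrix can blow up on a dense set, and the limit need not be a semimartingale. For constant non-resonant frequencies, the limit theorem holds for all such perturbations if and only if the frequency vector is Diophantine.
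\end{abstract}

\maketitle

\section{Introduction}

The effect of long range dependent noise on a periodic system depends on the frequency at which the noise acts. Let $B$ be a fractional Brownian motion (fBm) with Hurst parameter $H\in(\frac12,1)$, and let $\phi$ be a bounded $1$-periodic function with Fourier coefficients $\phi_k$. If $\phi_0\neq0$, then $\int_0^T\phi\,dB$ is of order $T^H$. This determines the rate of the drift estimator of Dehling, Franke and Woerner \cite{DFW} for Ornstein-Uhlenbeck processes with periodic mean. In their study of the non-ergodic case, Shevchenko and Woerner \cite{SW} showed that for $\phi_0=0$ the order drops to $\sqrt T$, whatever the value of $H$. They expressed the limiting variance through the Riemann zeta function. In Fourier terms it is
\begin{equation}\label{eq:SW}
c_H\sum_{k\ne0}|2\pi k|^{1-2H}|\phi_k|^2,\qquad c_H=\Gamma(2H+1)\sin(\pi H).
\end{equation}

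In \cite{SW} the frequencies are prescribed, so the two regimes never meet. They do meet when the frequencies depend on a state which is itself moved by the noise. The basic example is the randomly perturbed Hamiltonian
\[
h(I)+\eps g_0(I,\theta)+\eps\sum_{j=1}^d g_j(I,\theta)\dot B^j_t ,\qquad (I,\theta)\in\R^n\times\T^n .
\]
The angles $\theta$ rotate with frequencies $\omega(I)=\nabla h(I)$. The noise enters the actions $I$ through the functions $\partial_\theta g_j$, which have mean zero, and \eqref{eq:SW} suggests a diffusion on the time scale $\eps^{-2}$. On a resonance $\{k\cdot\omega(I)=0\}$, $k\in\Z^n\setminus\{0\}$, however, the $k$th harmonic stops oscillating, and the much shorter time scale $\eps^{-1/H}$ appears. For $n\geq 2$ the resonances are typically dense, so the actions cannot avoid them.

For white noise the resonances leave no trace. Freidlin and Wentzell \cite{FW} proved averaging under the main assumption that the resonant actions form a null set, as in the deterministic theorem of Anosov \cite{An}; see also \cite{Li}. Diffusion limits for mixing noise go back to Khasminskii \cite{Kh}, and systems with conservation laws are treated in \cite{BF}. These results do not apply to fractional noise, whose spectral density is infinite at zero. Hairer and Li established averaging for slow-fast systems driven by fBm \cite{HL1}, and obtained Markovian limits when the fBm is modulated by a rapidly mixing Markov process \cite{HL2}. The work closest to ours is that of Gomez, Iyer, Le and Novikov \cite{GILN}. They proved a diffusion limit for the energy of a single-well oscillator under Gaussian noise with algebraically decaying correlations. Their system has one degree of freedom, so there are no resonances between frequencies.

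Here we treat any number of degrees of freedom and every $H\in(\frac12,1)$, and we allow an additional drift $\eps^2b$. We assume that the perturbation is smooth and compactly supported, that the initial value has a density and is independent of $B$, and that $h$ satisfies the non-degeneracy and steepness conditions (A1) and (A2) below. These conditions hold if $h''$ is definite, if $h$ is quasi-convex, and for almost every smooth $h$ in the sense of Proposition \ref{prop:generic}. Theorem \ref{th:main} states that $I_{t/\eps^2}$ converges in law to a continuous Markov process with generator $\frac12\dv(a\nabla)+\bar b\cdot\nabla$, understood in the sense of forms, where
\begin{equation}\label{eq:a}
a(I)=c_H\sum_{k\neq0}\ \sum_{j=1}^d\frac{|g_{j,k}(I)|^2}{|k\cdot\omega(I)|^{2H-1}}\;k\otimes k .
\end{equation}
Here $g_{j,k}$ are the Fourier coefficients of $g_j$ and $\bar b$ is the averaged drift. Thus the limit has no memory, but the memory of the noise turns each excited resonance into a singularity of the diffusion matrix. Some quantitative condition on $h$ is necessary: by Proposition \ref{prop:liouville}, tightness can fail for a system that has no resonances at all. We do not treat $H\le\frac12$, individual initial points, or singularities of the action-angle variables.

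The proof has two main ingredients. First, we approximate any smooth function of the actions by functions that are constant in the direction $k$ near the resonance $\{k\cdot\omega=0\}$, for all $|k|\le K$ simultaneously and with bounds polynomial in $K$. The arrangement of the resonances by rank follows Nekhoroshev \cite{Ne}. Such test functions do not feel the low frequencies of the noise, but they cannot distinguish crossing a resonance from being reflected by it. This is decided by the second ingredient, an energy estimate that uses only the rapidly decorrelating part of the noise. For both steps we write the noise as a mixture of Ornstein-Uhlenbeck processes, as in \cite{CC}. We then combine perturbed test functions, which are also the tool of \cite{GILN}, with the forward-backward martingale method \cite{LZ,KLO}. The use of time reversal to single out the limit is inspired by the energy solutions of \cite{GP}.

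Section \ref{sec:setting} describes the model and the limiting equation. The test functions are built in Section \ref{sec:constr}, and Section \ref{sec:aux} contains the probabilistic estimates. The main results are stated and proved in Section \ref{sec:main}. Analytic facts about \eqref{eq:a} and the genericity of the assumptions are left to the Appendix.

\section{Setting}\label{sec:setting}

Let $B^1,\dots,B^d$ be independent fBms with Hurst parameter $H\in(\frac12,1)$ and $\E(B^j_1)^2=1$. Let $D\subset\R^n$ be bounded and open, let $\T=\R/2\pi\Z$, and let $h$ be smooth on a neighbourhood of $\overline D$. Smooth always means $C^\infty$. We put $\omega=\nabla h$ and $\Omega_k=k\cdot\omega$, where $k$ always ranges over $\Z^n\setminus\{0\}$.

Let $g_0,\dots,g_d$ be smooth real functions and $b=(b^I,b^\theta)$ a smooth vector field on $D\times\T^n$, all vanishing for $I$ outside a compact set $\cK\subset D$. We identify vector fields with first order operators and set
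\[
A=\omega\cdot\partial_\theta,\qquad V_j=-\partial_\theta g_j\cdot\partial_I+\partial_Ig_j\cdot\partial_\theta .
\]
These fields are divergence free. For $\eps\in(0,1)$ let $X=(I,\theta)$ solve
\begin{equation}\label{eq:sde}
dX_t=(A+\eps V_0+\eps^2b)(X_t)\,dt+\eps\sum_{j=1}^dV_j(X_t)\,dB^j_t,
\end{equation}
and write $I^\eps_t=I_{t/\eps^2}$. The integrals are Young integrals. The solution is unique and global, and it depends continuously on $X_0$ and on $B$ in H\"older norms of order larger than $\frac12$; see \cite{FV}. Coefficients without compact support can be multiplied by a cutoff, which does not change the solution until it leaves the set where the cutoff equals one.

A critical point of a smooth function has \emph{finite multiplicity} if the partial derivatives of the function generate an ideal of finite codimension in the ring of smooth germs at that point. Our assumptions are the following.
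\begin{enumerate}
\item[(A1)] There are $\gamma,\tau>0$ such that $|\Omega_k|+|\nabla\Omega_k|\ge\gamma|k|^{-\tau}$ on $D$ for all $k$.
\item[(A2)] For every affine subspace of $\R^n$, all critical points in $D$ of the restriction of $h$ to this subspace have finite multiplicity.
\end{enumerate}
Condition (A1) follows from $\det h''\neq0$ on $\overline D$. Condition (A2) is the smooth form of Ilyashenko's test \cite{Il} for steepness. No ellipticity of the noise is assumed.

A bar denotes the average over $\theta$, and $\bar b$ is the average of $b^I$. Write $g_j=\bar g_j+\sum_kg_{j,k}(I)e^{ik\cdot\theta}$ and
\[
G_k=\sum_{j=1}^d|g_{j,k}|^2,\qquad O_k=\{G_k>0\},\qquad a_k=c_H|\Omega_k|^{1-2H}G_k,
\]
so that $a=\sum_ka_k\,k\otimes k$. By Lemma \ref{l:divisor}, $a\in L^q(D)$ for $1\le q<1/(2H-1)$. Let $\cW$ be the space of those $u\in L^2(D)$ for which the distribution $k\cdot\nabla u$ belongs to $L^2_{\rm loc}(O_k)$ for every $k$ and $\cE(u,u)<\infty$, where
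\[
\cE(u,f)=\frac12\sum_k\int_{O_k}a_k\,(k\cdot\nabla u)(k\cdot\nabla f)\,dI .
\]
Since $a_k$ is locally bounded away from zero on $O_k$, $\cW$ is a Hilbert space with squared norm $\|u\|_2^2+\cE(u,u)$. It contains the restrictions of all $f\in C_c^\infty(\R^n)$. The limit process will be characterised by the resolvent form of its Fokker-Planck equation,
\begin{equation}\label{eq:res}
\lambda\int_Duf+\cE(u,f)-\int_Du\,\bar b\cdot\nabla f=\int_D\rho f\qquad\text{for all }f\in C_c^\infty(\R^n).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\section{Construction of the test functions}\label{sec:constr}

This section uses only (A2). Fix $p\in[1,\infty)$ and a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. We first flatten a coordinate near the zeros of a polynomial, then treat a single resonance of arbitrary rank, and finally all resonances up to a given order.

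\begin{lemma}\label{l:poly}
Let $P(x,z)$ be a monic polynomial of degree $\ell\geq1$ in $z\in\R$, whose other coefficients are smooth compactly supported functions of a Euclidean parameter $x$. There is $C$ such that for every $\eta\in(0,\frac12]$ there is a smooth function $v(x,z)$ with
\[
|v|\le\eta,\qquad\sup_x\|\nabla_{x,z} v(x,\cdot)\|_{L^p(\R)}\le\eta,\qquad\|v\|_{C^3}\le\eta^{-C},
\]
and $\partial_zv=-1$ on $\{|P|<\eta^C\}$.
\end{lemma}

\begin{proof}
Put $P_i=\partial_z^iP$. For $i<\ell$ the variable $z$ is bounded on $\{|P_i|\le3\}$, so all derivatives of $P$ are bounded there. By downward induction we construct numbers $\rho_i=\eta^{C_i}$ and smooth functions $\varphi_i$ such that
\[
\partial_z\varphi_i=0\quad\text{on }\{|P_i|<\rho_i\}
\]
and $\|\varphi_i-z\|_{C^3}$ is bounded by a power of $1/\eta$. As $P_\ell=\ell!$, we can start with $\varphi_\ell=z$ and $\rho_\ell=\eta$.

Suppose that $\varphi_{i+1}$ is given, let $C_i$ be large, and consider the open set
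\[
U=\{|P_i|<3\rho_i,\ |P_{i+1}|>\rho_{i+1}/4\}.
\]
For $(x,z)\in U$ we have $|P_{i+1}(x,\cdot)|\ge\rho_{i+1}/8$ within distance $c\rho_{i+1}$ of $z$. Hence $P_i(x,\cdot)$ has exactly one zero $z^*(x,z)$ in that interval, and $|z^*-z|\le24\rho_i/\rho_{i+1}$. By the implicit function theorem $z^*$ is smooth, $\partial_zz^*=0$, and the derivatives of $z^*$ up to order three are bounded by a power of $1/\rho_{i+1}$. Define $\varphi_i=\varphi_{i+1}$ outside $U$ and
\[
\varphi_i=\varphi_{i+1}+\chi(|P_i|/\rho_i)\big(\varphi_{i+1}(x,z^*)-\varphi_{i+1}(x,z)\big)\quad\text{on }U.
\]
The correction vanishes where $|P_i|\ge2\rho_i$. It also vanishes where $|P_{i+1}|<\rho_{i+1}/2$, because then $|P_{i+1}|<\rho_{i+1}$ between $z$ and $z^*$. So $\varphi_i$ is smooth. Near a point with $|P_i|<\rho_i$, either $\varphi_i=\varphi_{i+1}(x,z^*)$, or $\varphi_i=\varphi_{i+1}$ and $|P_{i+1}|<\rho_{i+1}$. In both cases $\partial_z\varphi_i=0$.

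The correction is bounded by $\rho_i\eta^{-C'}$ and its gradient by $\eta^{-C'}$, where $C'$ does not depend on $C_i$. For fixed $x$ it is supported in $\{z:|P_i|\le2\rho_i\}$. Factorising $P_i$ shows that this set has measure at most $C\rho_i^{1/\ell}$. We can therefore choose $C_i$, independently of $\eta$, so that the supremum of the correction and the $L^p$ norms of its gradient are at most $\eta/\ell$. Its $C^3$ norm is then bounded by a power of $1/\eta$. Take $v=\varphi_0-z$.
\end{proof}

For a linear subspace $\Lambda\neq\{0\}$ of $\R^n$, let $\Pi_\Lambda$ be the orthogonal projection onto $\Lambda$ and let $e_\Lambda(I)=|\Pi_\Lambda\omega(I)|$.

\begin{lemma}\label{l:single}
Let $D'$ be open and relatively compact in $D$. There is $C\geq1$ such that for every $\Lambda$ and every $\eta\in(0,\frac12]$ there is a smooth map $v_\Lambda\colon D'\to\Lambda$ with the following properties:
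\begin{enumerate}
\item $|v_\Lambda|\le\eta$, $\|\nabla v_\Lambda\|_{L^p}\le\eta$ and $\|v_\Lambda\|_{C^3}\le\eta^{-C}$;
\item $v_\Lambda=0$ on $\{e_\Lambda\ge\eta\}$;
\item on $\{e_\Lambda<\eta^C\}$, the derivative of $I+v_\Lambda(I)$ vanishes in all directions of $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j=\dim\Lambda$. Write $\Lambda=R(\R^j\times\{0\})$ with an orthogonal matrix $R$, and $I=R(z,z')$ with $z\in\R^j$. We regard $x=(R,z')$ as a Euclidean parameter and put $F(x,z)=h(R(z,z'))$. The set $E$ of all $(x,z)$ with $R$ orthogonal and $R(z,z')\in\overline{D'}$ is compact, and $|\partial_zF|=e_\Lambda$ on $E$.

Let $(x_0,z_0)\in E$ be a zero of $\partial_zF$. Let $\mathcal M$ be the ring of smooth germs at this point modulo the ideal generated by $\partial_{z_1}F,\dots,\partial_{z_j}F$. By (A2), the quotient of $\mathcal M$ by the components of $x-x_0$ has finite dimension. The Malgrange preparation theorem \cite[Ch.~IV, Theorem 3.6]{GG} states that in this situation $\mathcal M$ is a finitely generated module over the smooth germs in $x$. Apply the Cayley-Hamilton theorem to multiplication by $z_i$ on $\mathcal M$. This gives a monic polynomial in $z_i$, with coefficients depending smoothly on $x$, that belongs to the ideal. Near $(x_0,z_0)$ it is therefore bounded by $C|\partial_zF|$.

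Extend the coefficients to compactly supported functions, cover the zeros of $\partial_zF$ in $E$ by finitely many such neighbourhoods, and multiply the corresponding polynomials. On the rest of $E$, $|\partial_zF|$ is bounded away from zero. We obtain monic polynomials $P^{1},\dots,P^{j}$ with
\[
|P^{i}(x,z_i)|\le Ce_\Lambda\quad\text{on }E.
\]
If there are no zeros, $P^i=z_i$ will do. Let $v_i$ be given by Lemma \ref{l:poly} for $P^i$, with $\eta$ replaced by a large fixed power of $\eta$, and set
\[
v_\Lambda(I)=\chi(2e_\Lambda(I)/\eta)\;R\big(v_1(x,z_1),\dots,v_j(x,z_j),0\big).
\]
Properties (1) and (2) follow at once. Where $e_\Lambda$ is below a large power of $\eta$, the cutoff equals one and each $z_i+v_i(x,z_i)$ has zero gradient in $z$. This is (3).
\end{proof}

\begin{proposition}\label{prop:flat}
For every $f\in C_c^\infty(\R^n)$ there are a constant $C$ and functions $f_K\in C_c^\infty(\R^n)$, $K\ge2$, such that
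\[
\|f_K\|_{C^3}\le K^C,\qquad\|f_K-f\|_\infty+\|\nabla(f_K-f)\|_{L^p}\le C/K,
\]
and $k\cdot\nabla f_K(I)=0$ whenever $I\in\cK$, $|k|\le K$ and $|\Omega_k(I)|<K^{-C}$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of non-zero subspaces spanned by integer vectors of length at most $K$. It has at most $K^C$ elements, and
\begin{equation}\label{eq:sum}
e_{\Lambda+\Lambda'}\le K^C(e_\Lambda+e_{\Lambda'})\qquad(\Lambda,\Lambda'\in\mathcal R).
\end{equation}
To see this, choose a basis of $\Lambda+\Lambda'$ among the integer generators of $\Lambda$ and $\Lambda'$ and apply Cramer's rule to its Gram matrix, whose determinant is at least one.

Fix open sets $\cK\subset D_1\Subset\dots\Subset D_{n+1}\Subset D$. By downward induction we construct smooth functions $F_j$ on $D_j$ and numbers $\rho_j\in(0,1]$, with $\|F_j\|_{C^3}$ and $1/\rho_j$ bounded by powers of $K$, such that
\begin{equation}\label{eq:ind}
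\Pi_\Lambda\nabla F_j=0\ \text{ on }D_j\cap\{e_\Lambda<\rho_j\}\quad\text{for all }\Lambda\in\mathcal R\text{ with }\dim\Lambda\ge j.
\end{equation}
Start with $F_{n+1}=f$ and $\rho_{n+1}=1$. Given $F_{j+1}$, apply Lemma \ref{l:single} on $D_{n+1}$ with $\eta=K^{-C_j}$ and $C_j$ large. Let $\rho_j=\eta^C\leq\min(\eta,\rho_{j+1})$ be the threshold in part (3), and put
\[
F_j=F_{j+1}+\sum_{\Lambda'\in\mathcal R,\ \dim\Lambda'=j}u_{\Lambda'},\qquad u_{\Lambda'}(I)=F_{j+1}(I+v_{\Lambda'}(I))-F_{j+1}(I).
\]

Let $\dim\Lambda\ge j$ and let $I\in D_j$ satisfy $e_\Lambda(I)<\rho_j$. We claim that $u_{\Lambda'}(I)=0$ for every $\Lambda'\neq\Lambda$ in the sum. This is clear if $e_{\Lambda'}(I)\ge\eta$. Otherwise \eqref{eq:sum} gives $e_{\Lambda+\Lambda'}\le K^C\eta<\rho_{j+1}$ on the segment from $I$ to $I+v_{\Lambda'}(I)$. Since $\dim(\Lambda+\Lambda')\ge j+1$, the function $F_{j+1}$ is constant on this segment, and the claim follows.

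On the open set $D_j\cap\{e_\Lambda<\rho_j\}$ we thus have $F_j=F_{j+1}$ if $\dim\Lambda>j$, and $F_j(I)=F_{j+1}(I+v_\Lambda(I))$ if $\dim\Lambda=j$. In both cases \eqref{eq:ind} holds. Moreover,
\[
|u_{\Lambda'}|\le \|\nabla F_{j+1}\|_\infty|v_{\Lambda'}|,\qquad|\nabla u_{\Lambda'}|\le C\|F_{j+1}\|_{C^2}(|v_{\Lambda'}|+|\nabla v_{\Lambda'}|).
\]
For $C_j$ large, independently of $K$, the supremum of $F_j-F_{j+1}$ and the $L^p$ norm of its gradient are therefore at most $1/K$. The $C^3$ norm of $F_j$ is bounded by a power of $K$.

Finally, let $f_K=f+\chi_0(F_1-f)$ with a fixed $\chi_0\in C_c^\infty(D_1)$ equal to one near $\cK$. The last assertion is \eqref{eq:ind} for $\Lambda=\R k$, because $e_{\R k}\le|\Omega_k|$.
\end{proof}

\section{Auxiliary convergence results}\label{sec:aux}

In this section we assume (A1), and $X_0$ is uniform on $D\times\T^n$ and independent of the noise. We begin by replacing $B$ with a finite-dimensional Markov noise. As in \cite{SW}, we use the identity
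\[
H(2H-1)|t|^{2H-2}=\int_0^\infty e^{-r|t|}m(dr),\qquad m(dr)=\frac{H(2H-1)}{\Gamma(2-2H)}\,r^{1-2H}dr .
\]
For $\Omega\neq0$ one has
\begin{equation}\label{eq:spec}
\int_0^\infty\frac{2r}{r^2+\Omega^2}\,m(dr)=c_H|\Omega|^{1-2H},\qquad\int_0^\infty\frac{m(dr)}{r+|\Omega|}=C|\Omega|^{1-2H}.
\end{equation}

For an integer $N$, let $r$ range over the multiples of $1/N$ in $(0,N]$ and put $m_r=m((r-\frac1N,r])$. For $\alpha=(j,r)$ with $1\le j\le d$ write $r_\alpha=r$, $m_\alpha=m_r$ and $V_\alpha=V_j$. Let $\xi_\alpha$ be independent stationary Ornstein-Uhlenbeck processes with covariances $m_\alpha e^{-r_\alpha|t|}$. For every decreasing $\varphi\geq0$,
\begin{equation}\label{eq:dom}
\sum_rm_r\varphi(r)\le\int\varphi\,dm;\qquad\text{in particular}\quad\sum_\alpha\frac{m_\alpha}{1+r_\alpha}\le C .
\end{equation}
The Gaussian processes $\int_0^t\sum_r\xi_{j,r}\,ds$ thus have increments of variance at most $|t-s|^{2H}$, and their covariances converge to those of $B^j$ as $N\to\infty$. So they converge in law to $B$ in every local H\"older norm of order less than $H$. By continuity of the solution map, we can choose $N=N(\eps)\ge1/\eps$ such that replacing $B$ by these processes changes the law of $(X_0,I^\eps)$ by at most $\eps$ in the Prokhorov metric. \emph{We make this replacement until the end of the proof of Theorem \ref{th:main}.} No constant below depends on $N$.

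Now $Z=(X,\xi)$ is a diffusion with generator
\[
\mathcal L=A+S+\eps\V+\eps^2b,\qquad\V=V_0+\sum_\alpha\xi_\alpha V_\alpha,
\]
where $S=\sum_\alpha r_\alpha(m_\alpha\partial_{\xi_\alpha}^2-\xi_\alpha\partial_{\xi_\alpha})$. Let $\mu$ be the law of $Z_0$ and fix $T>0$. Given the path of $\xi$, the map $X_0\mapsto X_s$ is a diffeomorphism of $D\times\T^n$ with Jacobian $\exp(\eps^2\int_0^s\dv b(X_u)du)$. This has two consequences.
\begin{enumerate}
\item[(D)] The law of $Z_{t/\eps^2}$ is at most $e^{Ct}\mu$.
\item[(R)] Let $\PP^*$ be $\PP$ weighted by the Jacobian at time $T/\eps^2$. Then $e^{-CT}\le d\PP^*/d\PP\le e^{CT}$, and under $\PP^*$ the variable $X_{T/\eps^2}$ is uniform and independent of $\xi$. As $\xi$ is reversible, the process $(Z_{T/\eps^2-s})_s$ is under $\PP^*$ a system of the same kind, with $h,g_j,b$ replaced by their negatives. Its generator is $2S-\mathcal L$.
\end{enumerate}

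We consider functions $F(x,\xi)$ that are polynomials in $\xi$, with smooth coefficients vanishing for $I\notin\cK$, and write
\[
[F]_t=\eps^2\int_0^{t/\eps^2}F(Z_s)\,ds,\qquad\|F\|_\pm^2=\int F\,(1-S)^{\pm1}F\,d\mu .
\]
For a process $R$, the notation $R=O(\eta)$ means $\E\sup_{t\le T}|R_t|\le C_T\eta$, and $R=o(1)$ means that this expectation tends to zero with $\eps$. Let $\cN(F)$ be the martingale in It\^o's formula for $F(Z)$. By (D) and Doob's inequality,
\begin{equation}\label{eq:doob}
\eps\cN_{t/\eps^2}(F)=O(\|F\|_+).
\end{equation}
The first lemma is a variant of the Kipnis-Varadhan inequality; see \cite{KLO}.

\begin{lemma}\label{l:KV}
We have $[F]=O(\|F\|_-)$.
\end{lemma}

\begin{proof}
Write $F=U-SU$, so that $\|U\|_{L^2(\mu)}\le\|U\|_+=\|F\|_-$. By (D), $[U]=O(\|F\|_-)$. Add It\^o's formulas for $U$ along $Z$ and along the reversed process in (R). The boundary terms cancel and leave
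\[
-2\int_0^sSU(Z_u)\,du=\cN_s+\cN^*_{T/\eps^2}-\cN^*_{T/\eps^2-s},
\]
where $\cN^*$ is the martingale of the reversed process. By \eqref{eq:doob} under $\PP$ and under $\PP^*$, we get $[SU]=O(\eps\|U\|_+)$.
\end{proof}

The Wick monomial $\wick{\xi_{\alpha_1}\cdots\xi_{\alpha_l}}$ is an eigenfunction of $-S$ with eigenvalue $\sum_ir_{\alpha_i}$. Hence, for $F=\sum_{l\le3}\sum F_{\alpha_1\dots\alpha_l}(x)\,\wick{\xi_{\alpha_1}\cdots\xi_{\alpha_l}}$,
\begin{equation}\label{eq:chaos}
\|F\|_\pm^2\le C\sum_{l\le3}\ \sum_{\alpha_1,\dots,\alpha_l}\Big(1+\sum_ir_{\alpha_i}\Big)^{\pm1}\|F_{\alpha_1\dots\alpha_l}\|_\infty^2\prod_im_{\alpha_i}.
\end{equation}
We call $U$ \emph{tame with constant $\Xi$} if it has such an expansion with $l\le2$ and $\|U_{\alpha_1\dots\alpha_l}\|_{C^1}\le\Xi\prod_i(1+r_{\alpha_i})^{-1}$.

\begin{lemma}\label{l:ito}
If $U$ is tame with constant $\Xi$, then
\[
-\eps^{-1}[(A+S)U]_t=\eps\cN_{t/\eps^2}(U)+[\V U]_t+O(\eps^{1/2}\Xi),
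\]
and the right-hand side is $O(\Xi)$.
\end{lemma}

\begin{proof}
By It\^o's formula the remainder is $\eps[bU]_t-\eps U(Z_{t/\eps^2})+\eps U(Z_0)$. From \eqref{eq:dom} and \eqref{eq:chaos} we get $\|U\|_++\|bU\|_-\le C\Xi$.

Multiplying a Wick monomial by $\xi_\beta$ either adds the index $\beta$, or removes an index equal to $\beta$ and produces a factor $m_\beta$. In the first case the sum over $\beta$ in \eqref{eq:chaos} is bounded, thanks to the weight $(1+r_\beta)^{-1}$ in $\|\cdot\|_-$. In the second case the new coefficient contains the bounded sum $\sum_\beta m_\beta/(1+r_\beta)$. Hence $\|\V U\|_-\le C\Xi$. In view of Lemma \ref{l:KV} and \eqref{eq:doob}, only the boundary terms remain.

The field $U(x,\xi(s))$ is stationary in $s$, lies in the Wiener chaoses of order at most two, and satisfies
\[
\E|U(x,\xi(s))-U(x',\xi(s'))|^2\le C\Xi^2(|x-x'|^2+|s-s'|).
\]
By hypercontractivity and Kolmogorov's criterion, its supremum over $x$ and over a unit time interval has $L^4$ norm at most $C\Xi$. The supremum over $\lceil T/\eps^2\rceil$ such intervals therefore has mean at most $C_T\eps^{-1/2}\Xi$.
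\end{proof}

The next lemma is a law of large numbers. Its polynomial rate will compensate for the growth of the derivatives of $f_K$.

\begin{lemma}\label{l:LLN}
There is $\kappa\in(0,\frac13]$ with the following property. If
\[
F=F_\emptyset+\sum_\beta F_\beta\,\xi_\beta+\sum_{\alpha,\beta}F_{\alpha\beta}\,\wick{\xi_\alpha\xi_\beta}
\]
and the $C^1$ norms of $F_\emptyset$, $F_\beta$ and $(1+r_\alpha)F_{\alpha\beta}$ are at most $\Xi$, then
\[
[F]=[\overline{F_\emptyset}]+O(\eps^\kappa\Xi).
\]
\end{lemma}

\begin{proof}
Let $\nu=\eps^{1/3}$ and $U=(\nu-A-S)^{-1}(F-\overline{F_\emptyset})$. The coefficients of $U$ arise from those of $F-\overline{F_\emptyset}$ by applying
\[
(z-A)^{-1}\varphi=\int_0^\infty e^{-zt}\varphi(I,\theta+t\omega(I))\,dt,\qquad z=\nu+\sum_ir_{\alpha_i}.
\]
This operator has norm at most $1/z$ on $C^0$ and at most $C(z^{-1}+z^{-2})$ on $C^1$. So $U$ is tame with constant $C\nu^{-2}\Xi$, and Lemma \ref{l:ito} gives $[(A+S)U]=O(\eps^{1/3}\Xi)$. By (D) it remains to bound $\nu U$ in $L^2(\mu)$.

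The terms of degree one and two have squared norm at most
\[
C\Xi^2\int_0^\infty\frac{\nu^2}{(\nu+r)^2}\,m(dr)=C\Xi^2\nu^{2-2H}.
\]
For the term of degree zero we use Parseval's identity in $\theta$, the inequality $\nu^2/(\nu^2+\Omega_k^2)\le(\nu/|\Omega_k|)^{1/2}$, and Lemma \ref{l:divisor}. For every $L\ge1$ they bound its squared norm by
\[
C\Xi^2\Big(L^{-2}+\nu^{1/2}\sum_{|k|\le L}\int_\cK|\Omega_k|^{-1/2}\Big)\le C\Xi^2(L^{-2}+\nu^{1/2}L^C).
\]
Choose for $L$ a small power of $1/\nu$.
\end{proof}

Let $Q\ge2$. We call a family $w=(w_{k,r})$ of smooth real functions of $I$ \emph{$Q$-admissible} if $w_{-k,r}=-w_{k,r}$, $\|w_{k,r}\|_{C^2}\le Q$, $w_{k,r}=0$ for $|k|>Q$, and
\[
w_{k,r}=0\quad\text{on }\cK\cap\{r+|\Omega_k|<1/Q\}.
\]
The last condition can be met by avoiding either the resonances or the slow components of the noise, and we shall use both options. Put $a_{k,r}=2rm_rG_k/(r^2+\Omega_k^2)$ and
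\[
\cD w=\frac12\sum_{k,r}k\cdot\nabla(a_{k,r}w_{k,r}),\qquad\Gamma w=\sum_{k,r}a_{k,r}w_{k,r}^2,\qquad\|w\|^2=\int_D\Gamma w .
\]
By \eqref{eq:spec} and \eqref{eq:dom}, for $0<\delta\le\infty$,
\begin{equation}\label{eq:akr}
\sum_{r\le\delta}a_{k,r}\le CG_k\int_0^\delta\frac{m(dr)}{r+|\Omega_k|}\le Ca_k .
\end{equation}
Finally, define the real functions $q_{j,r}=-i\sum_kw_{k,r}g_{j,k}e^{ik\cdot\theta}$ and the process
\[
J_t(w)=\eps^{-1}\Big[\sum_\alpha q_\alpha\xi_\alpha\Big]_t .
\]

\begin{proposition}\label{prop:dec}
For every $Q$-admissible $w$ there are a continuous martingale $M$ of $Z_{\cdot/\eps^2}$ under $\PP$, and a continuous martingale $M^*$ of the reversed process under $\PP^*$, both starting at zero, such that for $t\le T$
\begin{align}
J_t(w)&=M_t+[\cD w]_t+O(\eps^\kappa Q^C),\label{eq:fw}\\
-J_t(w)&=M^*_T-M^*_{T-t}+[\cD w]_t+O(\eps^\kappa Q^C).\label{eq:bw}
\end{align}
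We have $\langle M\rangle=[\Gamma w]+O(\eps^\kappa Q^C)$, and likewise for $M^*$ along the reversed process. Moreover,
\begin{equation}\label{eq:energy}
\E\sup_{t\le T}\big|[\cD w]_t\big|\le Ce^{CT}\|w\|+C_T\eps^\kappa Q^C .
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi=\sum_\alpha\psi_\alpha\xi_\alpha$ with
\begin{equation}\label{eq:psi}
\psi_{j,r}=(r-A)^{-1}q_{j,r}=-i\sum_k\frac{w_{k,r}\,g_{j,k}}{r-i\Omega_k}\,e^{ik\cdot\theta}.
\end{equation}
Then $-(A+S)\psi=\sum_\alpha q_\alpha\xi_\alpha$, and admissibility gives $\|\psi_\alpha\|_{C^2}\le Q^C/(1+r_\alpha)$. Apply Lemma \ref{l:ito} to $\psi$, with $M_t=\eps\cN_{t/\eps^2}(\psi)$, and then Lemma \ref{l:LLN} to
\[
\V\psi=\sum_\alpha m_\alpha V_\alpha\psi_\alpha+\sum_\beta (V_0\psi_\beta)\,\xi_\beta+\sum_{\alpha,\beta}(V_\beta\psi_\alpha)\,\wick{\xi_\alpha\xi_\beta}.
\]
Since $V_j$ is divergence free,
\begin{equation}\label{eq:mean}
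\overline{V_j\psi_{j,r}}=-\dv_I\overline{\psi_{j,r}\,\partial_\theta g_j}=\sum_kk\cdot\nabla\frac{w_{k,r}|g_{j,k}|^2}{r-i\Omega_k}=\sum_kk\cdot\nabla\frac{r\,w_{k,r}|g_{j,k}|^2}{r^2+\Omega_k^2},
\end{equation}
where the last step pairs $k$ with $-k$. Hence the first sum in $\V\psi$ has average $\cD w$, and \eqref{eq:fw} follows.

The bracket of $M$ is $[\sum_\alpha2r_\alpha m_\alpha\psi_\alpha^2]$. The function inside has $C^1$ norm at most $Q^C$ and, by Parseval's identity, average $\Gamma w$. Lemma \ref{l:LLN} gives the assertion on $\langle M\rangle$, and (D) gives $\E\langle M\rangle_T\le Ce^{CT}\|w\|^2$.

For the reversed system the functions $a_{k,r}$ are unchanged and the functions $q_\alpha$ change sign. So \eqref{eq:fw} for that system, taken between the times $T-t$ and $T$, is \eqref{eq:bw}. Adding \eqref{eq:fw} and \eqref{eq:bw} and applying Doob's inequality under $\PP$ and $\PP^*$ proves \eqref{eq:energy}.
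\end{proof}

\section{Asymptotic properties of the actions}\label{sec:main}

We first prove the limit theorem. We then illustrate the singularities of the limit and show that the absence of resonances cannot replace our assumptions.

\begin{theorem}\label{th:main}
In the setting of Section \ref{sec:setting}, let $H\in(\frac12,1)$ and assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item For all large $\lambda$ and all $\rho\in L^\infty(D)$, equation \eqref{eq:res} has exactly one bounded solution $u\in\cW$. It is given by $u=\int_0^\infty e^{-\lambda t}P_t\rho\,dt$, where $(P_t)$ is a weakly continuous semigroup of positive, mass preserving operators on $L^1(D)$.
\item Let $X_0$ be independent of $B$ and have a density on $D\times\T^n$, and let $\rho_0$ be the density of $I_0$. As $\eps\to0$, the process $I^\eps$ converges in law in $C([0,\infty),\R^n)$ to the Markov process $Y$ determined by
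\[
\E\prod_{i=0}^l\phi_i(Y_{t_i})=\int_D\phi_l\,P_{t_l-t_{l-1}}\big(\cdots\phi_1P_{t_1}(\phi_0\rho_0)\big)
\]
for $0=t_0<\dots<t_l$ and bounded measurable $\phi_i$.
\item If $\bar b=0$, then $Y$ is the symmetric diffusion associated with the regular Dirichlet form $(\cE,\cW)$ on $L^2(D)$.
\end{enumerate}
\end{theorem}

In particular, the time scale does not depend on $H$, and the limit does not depend on the deterministic perturbation $g_0$.

\begin{proof}
Until the last step, $X_0$ is uniform and the noise is that of Section \ref{sec:aux}. Fix $1<q_1<q<1/(2H-1)$ and define $p$ by $2/p=1/q_1-1/q$.

\emph{Step 1: expansion of $f(I^\eps)$.}
Let $f\in C_c^\infty(\R^n)$, take $f_K$ from Proposition \ref{prop:flat}, and put
\[
w^\eps_{k,r}=\mathbf 1_{\{|k|\le K\}}\,k\cdot\nabla f_K,\qquad K=\lceil\eps^{-\sigma}\rceil .
\]
This family is $K^C$-admissible. We fix $\sigma>0$ so small that the finitely many errors of the form $\eps^\kappa K^C$ below tend to zero. We claim that
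\begin{equation}\label{eq:exp}
f(I^\eps_t)-f(I^\eps_0)=J_t(w^\eps)+[\bar b\cdot\nabla f]_t+o(1).
\end{equation}
By the chain rule,
\[
f_K(I^\eps_t)-f_K(I^\eps_0)=\eps^{-1}[\V f_K]_t+[b^I\cdot\nabla f_K]_t .
\]
By Proposition \ref{prop:flat} and (D), we may replace $f_K$ by $f$ on the left and in the last term. Lemma \ref{l:LLN} then replaces $b^I$ by $\bar b$.

The Fourier coefficients of the $g_j$ decay faster than any power. So the harmonics $|k|>K$ of $\V f_K$ have $\|\cdot\|_-$ norm at most $C_LK^{-L}$ for every $L$, and by Lemma \ref{l:KV} they contribute $o(1)$. The harmonics $|k|\le K$ of $(\V-V_0)f_K$ contribute exactly $J(w^\eps)$. Those of $V_0f_K$ add up to $-A\psi_0$, where $\psi_0$ is given by the series \eqref{eq:psi} with $j=0$ and $r=0$. Since $k\cdot\nabla f_K$ vanishes near the resonance, $\|\psi_0\|_{C^2}\le K^C$. We have $\cN(\psi_0)=0$, and $\overline{V_0\psi_0}=0$ by \eqref{eq:mean} with $r=0$. Lemmas \ref{l:ito} and \ref{l:LLN} give $\eps^{-1}[A\psi_0]=o(1)$, which proves \eqref{eq:exp}.

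\emph{Step 2: tightness.}
Subtracting \eqref{eq:bw} from \eqref{eq:fw} removes the singular drift:
\[
2J_t(w^\eps)=M_t-M^*_T+M^*_{T-t}+o(1).
\]
By \eqref{eq:akr}, $\Gamma w^\eps\le C\tr a\,|\nabla f_K|^2$, which is bounded in $L^{q_1}(D)$ by the choice of $p$. By (D), $\E\int_0^T(\Gamma w^\eps)(I^\eps_t)^{q_1}dt$ is bounded. H\"older's inequality shows that the processes $[\Gamma w^\eps]$, and hence the brackets $\langle M\rangle$, are tight in $C[0,T]$ as $\eps\to0$. Being time changed Brownian motions, the martingales $M$ are tight as well. The same holds for $M^*$ under $\PP^*$, and so under $\PP$. Apply \eqref{eq:exp} to functions $f$ that agree with the coordinates on $D$. As $T$ is arbitrary, $I^\eps$ is tight.

Let $(X_0,Y)$ be a limit in law of $(X_0,I^\eps)$ along a sequence $\eps\to0$. Fix $s\ge0$ and a continuous functional $\Phi$ of $X_0$ and the path up to time $s$, with $|\Phi|\le1$. By (D), for $t\ge s$ the signed measure $\E[\Phi;Y_t\in\cdot\,]$ has a density $\rho_t$ on $D$ with $|\rho_t|\le Ce^{Ct}$. Put $u_t=\int_s^t\rho_v\,dv$.

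\emph{Step 3: $u_t$ has finite energy.}
For $\delta>0$ let
\[
a_k^\delta=G_k\int_\delta^\infty\frac{2r}{r^2+\Omega_k^2}\,m(dr).
\]
This is $G_k$ times a smooth positive function, also across the resonance. As $\eps\to0$, $\sum_{r>\delta}a_{k,r}\to a_k^\delta$ in $C^1$. Take finitely many $\phi_k\in C_c^\infty(O_k)$ with $\phi_{-k}=-\phi_k$. The family $w_{k,r}=\mathbf 1_{\{r>\delta\}}\phi_k$ is $Q$-admissible with $Q$ independent of $\eps$. In the limit, \eqref{eq:energy} with $T=t$ yields
\[
\Big|\int u_t\sum_kk\cdot\nabla(a_k^\delta\phi_k)\Big|\le Ce^{Ct}\Big(\sum_k\int a_k^\delta\phi_k^2\Big)^{1/2},
\]
with $C$ independent of $\delta$. By the Riesz representation theorem, $k\cdot\nabla u_t\in L^2_{\rm loc}(O_k)$ and $\sum_k\int_{O_k}a_k^\delta(k\cdot\nabla u_t)^2\le Ce^{Ct}$. By \eqref{eq:spec}, $a_k^\delta\uparrow a_k$ as $\delta\downarrow0$. Hence
\begin{equation}\label{eq:uW}
u_t\in\cW,\qquad\cE(u_t,u_t)\le Ce^{Ct}.
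\end{equation}

\emph{Step 4: the limiting equation.}
We claim that for every $f\in C_c^\infty(\R^n)$
\begin{equation}\label{eq:FP}
\int(\rho_t-\rho_s)f=-\cE(u_t,f)+\int u_t\,\bar b\cdot\nabla f .
\end{equation}
Write $\Phi^\eps=\Phi(X_0,I^\eps)$. By \eqref{eq:exp}, \eqref{eq:fw} and the martingale property of $M$, it suffices to show that
\begin{equation}\label{eq:goal}
\E\big[\Phi^\eps\big([\cD w^\eps]_t-[\cD w^\eps]_s\big)\big]\longrightarrow-\cE(u_t,f).
\end{equation}
We compare $w^\eps$ with the family $\tilde w_{k,r}=\mathbf 1_{\{|k|\le1/\delta,\ r>\delta\}}\,k\cdot\nabla f$, for fixed $\delta>0$. For small $\eps$ the difference is $K^C$-admissible. H\"older's inequality gives $\cE(f_K-f,f_K-f)\to0$. Therefore, by \eqref{eq:akr},
\[
\limsup_{\eps\to0}\|w^\eps-\tilde w\|^2\le C\sum_k\int(k\cdot\nabla f)^2\Big(\mathbf 1_{\{|k|>1/\delta\}}a_k+G_k\int_0^\delta\frac{m(dr)}{r+|\Omega_k|}\Big)dI .
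\]
The right-hand side tends to zero with $\delta$ by dominated convergence. By \eqref{eq:energy}, we may thus prove \eqref{eq:goal} with $\tilde w$ in place of $w^\eps$, letting first $\eps\to0$ and then $\delta\to0$. The first limit is
\[
\frac12\sum_{|k|\le1/\delta}\int u_t\,k\cdot\nabla(a_k^\delta\,k\cdot\nabla f)=-\frac12\sum_{|k|\le1/\delta}\int_{O_k}a_k^\delta(k\cdot\nabla u_t)(k\cdot\nabla f).
\]
To justify the integration by parts, multiply $a_k^\delta$ by $1-\chi(G_k/\eta)$ and let $\eta\to0$. The gradients of these products converge boundedly to $\nabla a_k^\delta$, because $\nabla G_k=0$ wherever $G_k=0$. By \eqref{eq:uW}, the right-hand side tends to $-\cE(u_t,f)$ as $\delta\to0$. This proves \eqref{eq:FP}.

\emph{Step 5: identification.}
Both \eqref{eq:uW} and \eqref{eq:FP} extend to measurable $\Phi$ with $|\Phi|\le1$. Indeed, $L^1$ convergence of $\Phi$ implies $L^2$ convergence of $u_t$, and hence weak convergence in $\cW$. Multiply \eqref{eq:FP} by $\lambda e^{-\lambda(t-s)}$ and integrate over $t>s$. For large $\lambda$ we find that
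\[
\int_0^\infty e^{-\lambda t}\rho_{s+t}\,dt=\lambda\int_0^\infty e^{-\lambda t}u_{s+t}\,dt
\]
is a bounded element of $\cW$ that solves \eqref{eq:res} with $\rho=\rho_s$. By Lemma \ref{l:unique} it is the only one.

Define $P_t\rho$ as the density of $|D|\,\E[\rho(Y_0);Y_t\in\cdot\,]$. These operators are positive and preserve mass. They are weakly continuous in $t$, because $Y$ is continuous and has locally uniformly bounded densities. The case $s=0$ gives the formula in (1), and it shows that $P_t$ does not depend on the chosen sequence. For general $s$ and $\Phi$, uniqueness of the Laplace transform gives $\rho_{s+t}=P_t\rho_s$. This implies the semigroup property. By induction on $l$ it also gives the formula in (2), under the limit law weighted by any bounded probability density in $X_0$. Hence the law of $(X_0,Y)$ is uniquely determined, and $(X_0,I^\eps)$ converges. By the choice of $N(\eps)$, the same is true for the solution of \eqref{eq:sde}.

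An arbitrary initial density amounts to weighting the uniform case by an integrable function of $X_0$. Approximating this weight in $L^1$ by bounded continuous functions proves (2). If $\bar b=0$, Lemma \ref{l:unique} shows that \eqref{eq:res} is the resolvent equation of the regular form $(\cE,\cW)$, which proves (3); see \cite{FOT} for the associated diffusion.
\end{proof}

\begin{remark}
Constant vector fields on $\R^{2n}$ are Hamiltonian. So an integrable system on $\R^{2n}$ with the additional terms $\eps^2\alpha X_t\,dt+\eps\,dB_t$, $\alpha\in\R$, takes the form \eqref{eq:sde} in an action-angle chart, after a cutoff. Under (A1) and (A2) the theorem therefore covers additive fractional forcing, with a weak mean reverting or explosive drift, inside the chart.
\end{remark}

\begin{remark}
Let $n\ge2$, and suppose that $\det h''\ne0$ and all $G_k$ are positive on an open set. Then the resonances are dense in that set, and $a$ is unbounded on each of its non-empty open subsets.

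The effect of a single resonance is visible for the rotor $\ddot\theta=\eps\sin\theta\,\dot B$. Here $n=1$, $h=I^2/2$ and $g_1=\cos\theta$, cut off for large $|I|$. Before the cutoff is reached, $a(I)=\frac{c_H}2|I|^{1-2H}$. Comparing scale functions and speed measures shows that $|Y|^{H+1/2}$ is then a multiple of a Bessel process of dimension $2/(2H+1)<1$. In particular $Y$ reaches zero with positive probability. Away from zero its drift has modulus $C|Y|^{-2H}$. After the first visit, the occupation density of $Y$ is continuous and positive at zero, so $\int|Y_t|^{-2H}dt=\infty$. Hence $Y$ is not a semimartingale.
\end{remark}

\begin{proposition}\label{prop:liouville}
Let $H\in(\frac12,1)$ and $h(I)=\omega\cdot I$, with $k\cdot\omega\neq0$ for all $k$. If $\omega$ is Diophantine, that is, $|k\cdot\omega|\ge\gamma|k|^{-\tau}$ for some $\gamma,\tau>0$, then the conclusions of Theorem \ref{th:main} hold. Otherwise there is a smooth compactly supported $g_1$ such that, for $d=1$, $g_0=0$, $b=0$ and $X_0$ uniform and independent of $B$, the processes $I^\eps$ are not tight in $C([0,\infty),\R^n)$ as $\eps\to0$.
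\end{proposition}

\begin{proof}
In the Diophantine case (A1) holds, and Proposition \ref{prop:flat} holds with $f_K=f$. Condition (A2) was used only to obtain that proposition.

Otherwise choose $k_i$ with $|k_i|\ge2$ such that $t_i=1/(k_i\cdot\omega)\ge|k_i|^i$ and $t_{i+1}\ge t_i^2$. Fix $0<\beta<H-\frac12$ and let $g_1$ be the smooth function $\sum_i|k_i|^{-1}t_i^{-\beta}\cos(k_i\cdot\theta)$, multiplied by a cutoff in $I$ that equals one on a ball. As long as $I$ has stayed in this ball,
\[
I_t-I_0=\eps\sum_l\frac{k_l}{|k_l|}\,t_l^{-\beta}\int_0^t\sin(k_l\cdot\theta_0+s/t_l)\,dB_s .
\]
Consider the right-hand side for $t=t_i$ and $\eps=\eps_i=t_i^{\beta-H}$. By self-similarity, the length of the term $l=i$ is distributed as $|\int_0^1\sin(\vartheta+s)\,dB_s|$, with $\vartheta$ uniform on $\T$. A term with $l>i$ has $L^2$ norm at most $(t_i/t_l)^\beta$. By self-similarity and the $\sqrt T$ law \eqref{eq:SW}, a term with $l<i$ has $L^2$ norm at most $C(t_l/t_i)^{H-1/2-\beta}$. So the sum over $l\neq i$ tends to zero in $L^2$. With probability bounded away from zero, $I^{\eps_i}$ therefore moves a fixed distance before time $\eps_i^2t_i$. Since $\eps_i^2t_i\to0$, this contradicts tightness.
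\end{proof}

\section{Appendix}

We prove here the analytic facts used above and verify that the assumptions are generic.

\begin{lemma}\label{l:divisor}
Assume {\rm(A1)} and let $0<s<1$. There are $c,C$ such that for all $k$, all $I\in\cK$ and $0<\eta\le c|k|^{-\tau-1}$,
\begin{equation}\label{eq:A1}
\eta^{-n}\int_{|I'-I|<\eta}|\Omega_k(I')|^{-s}dI'\le C\big(|\Omega_k(I)|+\eta|\nabla\Omega_k(I)|\big)^{-s}.
\end{equation}
Consequently $\int_\cK|\Omega_k|^{-s}\le C|k|^{2\tau+1}$, and $a\in L^q(D)$ for $1\le q<1/(2H-1)$.
\end{lemma}

\begin{proof}
We have $\|\Omega_k\|_{C^2}\le C|k|$. Put $L=|\nabla\Omega_k(I)|$ and let $c$ be small. If $|\Omega_k(I)|\ge\frac\gamma2|k|^{-\tau}$, then $|\Omega_k|\ge\frac12|\Omega_k(I)|\ge\eta L$ on the ball, and \eqref{eq:A1} follows.

Otherwise $L\ge\frac\gamma2|k|^{-\tau}$, and $|\nabla\Omega_k-\nabla\Omega_k(I)|\le L/2$ on the ball. If $|\Omega_k(I)|\ge4\eta L$, we conclude as before. If not, we integrate along lines parallel to $\nabla\Omega_k(I)$, on which $\Omega_k$ has derivative at least $L/2$. This bounds the left-hand side by $C(\eta L)^{-s}$ and proves \eqref{eq:A1}.

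For the second assertion, cover $\cK$ by at most $C\eta^{-n}$ balls of radius $\eta=c|k|^{-\tau-1}$ centred in $\cK$. The last assertion follows with $s=q(2H-1)$, because $\|G_k\|_\infty$ decays faster than any power of $|k|$.
\end{proof}

The drift in the next lemma is handled by a commutator estimate in the spirit of \cite{DL}.

\begin{lemma}\label{l:unique}
Assume {\rm(A1)}. Then $(\cE,\cW)$ is a Dirichlet form on $L^2(D)$, and $C_c^\infty(D)$ is dense in $\cW$. For all large $\lambda$, equation \eqref{eq:res} has at most one bounded solution in $\cW$.
\end{lemma}

\begin{proof}
The form is closed, and it is Markovian by the chain rule. Let $u\in\cW$ be bounded, extend it by zero, and put $u_\eta=\varphi_\eta*u$. Here $\varphi_\eta$ is a standard even mollifier supported in the ball of radius $\eta$. We show that $\cE(u_\eta,u_\eta)$ stays bounded as $\eta\to0$. Note that $|\nabla u_\eta|\le C/\eta$.

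If $\eta>c|k|^{-\tau-1}$, the $k$th term of the energy is at most $C|k|^{2\tau+4}\int a_k$, which is summable in $k$. For the other $k$, let $L_k$ be the Lipschitz constant of $\sqrt{G_k}$. It decays faster than any power of $|k|$. At a point where $\sqrt{G_k}\le2L_k\eta$ we have $G_k(k\cdot\nabla u_\eta)^2\le CL_k^2|k|^2$. At any other point $I$ we have $G_k\ge G_k(I)/4>0$ on the ball of radius $\eta$ around $I$, and Jensen's inequality applies. In both cases
\[
G_k(k\cdot\nabla u_\eta)^2\le CL_k^2|k|^2+4\,\varphi_\eta*\big(\mathbf 1_{O_k}G_k(k\cdot\nabla u)^2\big).
\]
By \eqref{eq:A1}, $\varphi_\eta*|\Omega_k|^{1-2H}\le C|\Omega_k|^{1-2H}$ on $\cK$, with $C$ independent of $k$. Hence
\[
\int a_k(k\cdot\nabla u_\eta)^2\le CL_k^2|k|^{2\tau+3}+C\int_{O_k}a_k(k\cdot\nabla u)^2,
\]
which is again summable.

It follows that $u_\eta\to u$ weakly in $\cW$. Bounded functions are dense in $\cW$ by truncation, so smooth functions are dense. They can be cut off near $\partial D$ without changing their energy, and so $C_c^\infty(D)$ is dense.

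Now let $u$ solve \eqref{eq:res} with $\rho=0$, and take $f=u_\eta$. As $\nabla\varphi_\eta$ is odd,
\[
\int u\,\bar b\cdot\nabla u_\eta=\frac12\iint u(I)u(I')\big(\bar b(I)-\bar b(I')\big)\cdot\nabla\varphi_\eta(I-I')\,dI\,dI'\le C_0\|u\|_2^2,
\]
where $C_0$ depends only on $\bar b$ and the mollifier. Letting $\eta\to0$ gives
\[
(\lambda-C_0)\|u\|_2^2+\cE(u,u)\le0 .
\]
Thus $u=0$ if $\lambda>C_0$.
\end{proof}

\begin{proposition}\label{prop:generic}
Let $h$ be smooth on a neighbourhood of $\overline D$.
\begin{enumerate}
\item Suppose that $e\cdot h''(I)e\ne0$ whenever $I\in\overline D$, $e\neq0$ and $e\cdot\omega(I)=0$, as is the case if $h''$ is definite or $h$ is quasi-convex on $\overline D$. Then {\rm(A1)} and {\rm(A2)} hold.
\item There is $l=l(n)$ such that, for any $h$, the function $h+\pi$ satisfies {\rm(A1)} and {\rm(A2)} for Lebesgue almost every polynomial $\pi$ of degree at most $l$.
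\end{enumerate}
\end{proposition}

\begin{proof}
(1) By compactness, $|e\cdot\omega|+|h''e|\ge\gamma|e|$ on $\overline D$, which gives (A1). At a critical point of a restriction of $h$, the restricted Hessian is definite, so the multiplicity is one.

(2) For (A1) we use Yomdin's quantitative Sard theorem \cite{Yo}. It says that if $\varphi$ ranges over a bounded subset of $C^{2n}$ on a ball of $\R^n$ and $0<\eta\leq1$, then the values of $\varphi$ on $\{|\nabla\varphi|\le\eta\}$ can be covered by $C\eta^{-1/2}$ intervals of length $\eta$. Extend $h$ to a ball, and apply this to $\varphi=\Omega_k/|k|$ with $\eta=\gamma|k|^{-2n-1}$. Within any bounded set, the vectors $v$ for which
\[
|k\cdot(\omega+v)|+|\nabla\Omega_k|<\gamma|k|^{-2n}
\]
at some point and for some $k$ have measure at most $C\gamma^{1/2}\sum_k|k|^{-n-1/2}$. Letting $\gamma\to0$, we see that $h+v\cdot I$ satisfies (A1) for almost every $v$. By Fubini's theorem, $h+\pi$ satisfies (A1) for almost every $\pi$.

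For (A2) we use the fact that germs with a critical point of infinite multiplicity have infinite codimension \cite{To}. Precisely, given $j$ and $L$, for all large $l$ there is an algebraic set $\Sigma$ of codimension larger than $L$ in the space of $l$-jets at $0\in\R^j$ that contains the jets of all such germs. Take $L=n+\dim O(n)$. Consider the map that sends $(I,R,\pi)$, with $I\in D$ and $R$ orthogonal, to the $l$-jet of $z\mapsto(h+\pi)(I+R(z,0))$. It is a submersion already in the variable $\pi$. The preimage of $\Sigma$ is thus a finite union of manifolds of codimension larger than $L$, and its projection to the space of polynomials is a null set. Taking the union over $1\le j\le n$ completes the proof.
\end{proof}

\end{document}
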